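# Unlabeled Proxies Can Replace Knowledge of the Measurement Channel: Oracle Rates at Fixed Noise and Logarithmic Bag Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for semi-supervised regression with noisy covariates usually require vanishing proxy error or an identifiable latent model. We show that neither is needed. The proxy is a bag of $m$ conditionally independent measurements from an unknown channel, a model that includes Gaussian and Poisson noise. With polynomially many unlabeled proxies, a two stage estimator approaches the Bayes risk at the spectral rate of an oracle that knows the channel and the latent distribution. This holds for every bounded regression function, with no eigengap, once $m$ is logarithmic in the numbers of labels and distinguishable latent states. The main tool is a dimension-free inequality: mixtures of product measures that are close on $m$ observations remain close on $2m$. For kernel distribution regression we obtain the excess risk $n^{-q/(q+1)}$ from bags of size $O(\log n)$. We also prove lower bounds in all three sample sizes.

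## 1 Introduction

Unlabeled data help only if the covariate distribution says something about the regression function. The theory of semi-supervised learning (SSL) usually postulates this link, through an identifiable mixture model (Castelli and Cover, 1995; Dan et al., 2018) or through cluster and manifold conditions (Singh et al., 2008; Niyogi, 2013).

Kim and Kim (2026) ask whether unlabeled data help when the covariates are noisy proxies of latent variables. They analyze regression on kernel eigenfeatures and obtain the rate $n^{-q/(q+1)}$ under eigenvalue decay $j^{-q}$. They need an eigengap and a proxy error that decreases polynomially in $n$. They leave open what can be achieved when the proxy error does not vanish, and whether the slower labeled-only rate is intrinsic.

We address both questions. At fixed noise the latent risk is unattainable, so our benchmark is the Bayes predictor given the proxy. Measurement error then supplies the link itself. Whatever the task, the Bayes predictor lies near the leading eigenspace of the kernel that relates two independent proxies of one latent variable. The difficulty is that we observe only one proxy per latent variable, and the latent model may be unidentifiable. We prove that the kernel is nevertheless stably determined by the law of a single proxy.

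### 1.1 Measurement error and distribution regression

In distribution regression, a latent distribution is seen through a bag of $m$ draws. This is measurement error with $m$ replicates and an unknown channel. Existing rates compare with the latent regression function and require polynomially large bags (Póczos et al., 2013; Szabó et al., 2016; Bachoc et al., 2023).

One could instead try to recover the latent model. With $J$ latent states, however, identifiability requires $m\ge 2J-1$ (Rabani et al., 2014; Vandermeulen and Scott, 2019). Under Gaussian noise, recovery can require a number of samples exponential in $J$ (Moitra and Valiant, 2010). The pretraining theory of Ge et al. (2023) assumes an "informative" condition, which says that fitting the marginal suffices downstream. We prove a statement of that kind instead of assuming it.

The two-proxy kernel is the positive-pair kernel of contrastive learning, and the value of its eigenfunctions is known (HaoChen et al., 2021; Johnson et al., 2023; see also Tosh et al., 2021). That work has access to paired views. Splitting a bag creates such pairs, but gives the kernel of half a bag, whose Bayes risk is larger.

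Our bound for smooth targets is related to regret–Hellinger inequalities in empirical Bayes (Jiang and Zhang, 2009; Chen and Wu, 2026; Kang et al., 2026) and to the divergence comparisons of Lee and Ma (2026). Those results concern Gaussian or Poisson mixtures.

### 1.2 Main results and contributions

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the two-proxy kernel, and let $K=\sum_j\lambda_j$. Let $D$ be the metric entropy of the possible measurement laws. With $n$ labeled and $N$ unlabeled proxies, our estimator has excess risk at most
$$2\min_{s\ge0}\Big\{\lambda_{s+1}+\frac sn\Big\}+CK\Big(\frac DN+e^{-m}\Big)^{c},$$
where $C,c>0$ are absolute constants (Theorem 3.1).

Three further results accompany this bound. First, under bounded eigenfunctions, its leading term is the minimax rate of an oracle that knows the latent model. Without unlabeled data, the excess risk can stay constant until $n$ reaches the ambient dimension (Theorem 3.4). Second, the underlying extrapolation inequality holds on arbitrary sample spaces (Theorem 3.2). Third, for smooth targets and regular channels, the unlabeled term improves to $(D/N)^{1/2-\gamma}$ for any $\gamma>0$ (Theorem 4.2). The exponent $1/2$ cannot be exceeded, and logarithmic bag size is necessary in general.

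## 2 Set Up and Notation

Let $\mathcal P$ be a known, jointly measurable family of densities on a standard Borel space $\mathcal Z$. It may be nonparametric. We identify distributions with their densities. An unknown channel maps the latent covariate $U$ to $P=P_U\in\mathcal P$, and $\pi$ denotes the unknown law of $P$. The response satisfies $|Y|\le1$. Given $(U,Y)$, the proxy is
$$W=(Z_1,\dots,Z_m)\sim P^{\otimes m},\qquad m\ge2 .$$
We observe $n$ independent copies of $(W,Y)$ and $N$ further independent copies of $W$.

Write $f(P)=\mathbb E[Y\mid P]$, $M_j=\int P^{\otimes j}\,\pi(dP)$ and $M=M_m$. The Bayes predictor is $\eta(w)=\mathbb E[Y\mid W=w]$, and the excess risk is
$$\mathcal E(\widehat g)=\mathbb E(Y-\widehat g(W))^2-\mathbb E(Y-\eta(W))^2=\|\widehat g-\eta\|_M^2 .$$
Here $\widehat g$ is held fixed and $\|\cdot\|_M$ is the $L_2(M)$ norm. For densities $p,q$, set
$$\rho(p,q)=\int\sqrt{pq},\qquad h^2=2-2\rho,\qquad \mathrm{TV}(p,q)=\tfrac12\|p-q\|_1\le h(p,q).$$

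**The posterior operator.** Let $\ell_P(w)=P^{\otimes m}(w)/M(w)$, with $\ell_P=1$ where $M\in\{0,\infty\}$. Define $T:L_2(\pi)\to L_2(M)$ by $Tv(w)=\int v(P)\ell_P(w)\,\pi(dP)$. Then $\eta=Tf$ and $T^*g(P)=\int g\,P^{\otimes m}$, so
$$\|T^*g\|_\pi^2=\iint g(w)g(w')\,M_{2m}(w,w'). \tag{1}$$
Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of $T$, padded with zeros. Put
$$K=K_m(\pi)=\iint\ell_P^2\,dM\,d\pi=\sum_j\lambda_j,\qquad r_n(\lambda)=\min_{s\ge0}\{\lambda_{s+1}+s/n\}.$$
We assume $K<\infty$. Note that $1/n\le r_n(\lambda)\le2\sqrt{K/n}$.

The quantity $K$ is one plus the $\chi^2$-information between $P$ and $W$. It counts the latent states that a proxy can distinguish. If $\pi$ has $J$ atoms, then $K\le J$ (Lemma A.1).

**Gaussian and Poisson noise.** Suppose we see a single vector $\widehat X\sim N(x(U),\sigma^2I)$, with $\sigma$ known and the encoder $x(\cdot)$ unknown. For independent standard Gaussian vectors $G_i$, the vectors $Z_i=\widehat X+\sigma\sqrt m\,(G_i-\bar G)$ are conditionally iid $N(x(U),m\sigma^2I)$. Their mean $\widehat X$ is sufficient, so $\eta$, the $\lambda_j$ and $K$ do not depend on $m$. We may therefore take $m$ as large as we please. Poisson counts split in the same way (see Neufeld et al., 2024). In the Gaussian case, $K\le Je^{r^2/\sigma^2}$ whenever $J$ sets of diameter $r$ cover the values of $x(U)$, in any dimension.

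## 3 SSL with Noisy Proxy Covariates

We make one assumption on the size of $\mathcal P$.

- **(A1) Entropy.** The number $D\in[1,N]$ is such that $\{P^{\otimes m}:P\in\mathcal P\}$ has an $h$-net of radius $\varepsilon=(D/N)^{1/4}$ with at most $e^D$ points.

For all distributions on $d$ letters, one may take $D=d\log(3mN)$. For Gaussian means in a ball of radius $R$ in $\mathbb R^d$, one may take $D=d\log(e+RN/\sigma)$. For Hölder classes of densities, $D/N$ decreases polynomially in $N$.

### 3.1 Estimation

**Stage 1: spectral features from a fitted mixture.** Let $\mathcal M$ be the set of uniform mixtures of $\lceil\varepsilon^{-2}\rceil$ net points. Select $\widetilde M\in\mathcal M$ from the unlabeled proxies by Birgé's procedure (Appendix A.1). Choose a distribution $\widehat\pi$ on $\mathcal P$ that minimizes, to within $\varepsilon$,
$$h\Big(\int P^{\otimes m}\pi'(dP),\,\widetilde M\Big)+\varepsilon\sqrt{K_m(\pi')}. \tag{2}$$
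Hats denote objects computed from $\widehat\pi$. We do not claim that $\widehat\pi$ is close to $\pi$.

With $\omega$ the constant in Theorem 3.2, set
$$u=\min\{1,(\varepsilon+e^{-m/48})^\omega\},\qquad B=u^{-1/3},\qquad \mathcal A=\Big\{w:\int\widehat\ell_P(w)^2\,\widehat\pi(dP)\le B\Big\}.$$
Let $\widehat\lambda_j$ and $v_j$ be the squared singular values and right singular functions of $1_{\mathcal A}\widehat T:L_2(\widehat\pi)\to L_2(\widehat M)$. Let $\widehat s$ minimize $\widehat\lambda_{s+1}+s/n$ over $s\ge0$. The features are $1_{\mathcal A}\widehat Tv_j$ for $j\le\widehat s$.

**Stage 2: linear regression on labeled examples.** Regress $Y$ on these features by the shrunken least squares rule of Forster and Warmuth (Appendix A.1).

The estimator needs no knowledge of $K$ or of the spectrum. The same features serve every task.

### 3.2 Generalization error bounds

All proofs are deferred to the appendix.

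**Theorem 3.1 (Oracle inequality).** There are absolute constants $C,c>0$ such that, under (A1), for every $\pi$ and every response with $|Y|\le1$,
$$\mathbb E\,\mathcal E(\widehat g)\le 2\,r_n(\lambda)+CK\big(D/N+e^{-m}\big)^c .$$

By (1), the ideal features depend on $M_{2m}$, whereas the data reveal only $M_m$. The next theorem connects the two.

**Theorem 3.2 (Extrapolation).** There is an absolute constant $\omega\in(0,1)$ with the following property. If $\pi,\pi'$ are any two mixing distributions with $K_m(\pi),K_m(\pi')\le K$, then
$$\mathrm{TV}(M_{2m},M'_{2m})\le(2K)^{(1-\omega)/2}\big\{\mathrm{TV}(M_m,M_m')+e^{-m/48}\big\}^{\omega}.$$

The proof uses half of a bag to draw a rough guess $Q$ of $P$. For small real $a$, the other half suffices to simulate a long bag from $aP+(1-a)Q$. Because $Q$ is near $P$, the resulting law stays bounded for complex $a$ near $[0,1]$, and we continue analytically to $a=1$.

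Adding noise and extrapolating back is the idea of SIMEX (Cook and Stefanski, 1994). Complex interpolation plays a similar role in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Here the data-dependent guess $Q$ is what avoids a loss exponential in $m$.

### 3.3 Rates and optimality

The following is immediate from Theorem 3.1 and $r_n(\lambda)\ge1/n$.

**Corollary 3.3.** For an absolute constant $C$, if $m\ge C\log(2Kn)$ and $N\ge D(2Kn)^C$, then $\mathbb E\,\mathcal E(\widehat g)\le3r_n(\lambda)$. In particular, the excess risk is $O(n^{-q/(q+1)})$ if $\lambda_j\lesssim j^{-q}$. It is at most $3J/n$ if there are $J$ latent states.

Thus any mixture of $J$ unit-covariance Gaussians with bounded means needs $O(J/\delta)$ labels and polynomially many unlabeled points for excess risk $\delta$. No separation or lower bound on the weights is required. For $J$ arbitrary components in $\mathcal P$, bags of size $O(\log(J/\delta))$ suffice, far below the identifiability threshold $2J-1$.

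**Theorem 3.4 (Lower bounds).** There is an absolute constant $c>0$ such that the following hold.

(a) Fix $\pi$. Suppose the orthonormal right singular functions $\varphi_j$ of $T$ satisfy $\sum_{j\le s}\varphi_j^2\le A^2s$ whenever $\lambda_s>0$. Then every estimator, even one that knows $\pi$, has
$$\sup_{|f|\le1}\mathbb E\,\mathcal E(\widehat g)\ge cA^{-2}r_n(\lambda).$$

(b) Let $\widehat X\sim N(X,I_{2d+1})$, where $X=(X_0,X')$, $|X_0|\le1$ and $\|X'\|\le\sqrt2$. Let $Y=X_0$. If $d$ is large enough and $n+N\le d^2$, every estimator has
$$\sup_\pi\mathbb E\,\mathcal E(\widehat g)\ge c\min\big\{1,\sqrt{d/(n+N)}\big\}.$$

Every model in (b) has $K\le e^{12}$. With $n\le d$ labels and no unlabeled data, the excess risk is therefore constant. With $N$ of order $d\,\mathrm{poly}(n)\log d$, it is $O(n^{-1/2})$ uniformly in $d$. The gain from unlabeled proxies is intrinsic.

## 4 Application to Distribution Regression

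### 4.1 Setup

We now take $f$ in the unit ball of a separable reproducing kernel Hilbert space $\mathcal H_\kappa$ on $\mathcal P$, with $\kappa(P,P)\le1$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the integral operator of $\kappa$ under $\pi$. Then $r_n(\mu)$ is the usual kernel rate for noiseless covariates.

We keep $\widehat\pi$ from (2) and view $\widehat T$ as a map $\mathcal H_\kappa\to L_2(\widehat M)$. Let $\widehat\mu_j$ and $v_j$ be its squared singular values and right singular vectors. Let $\widehat s$ minimize $\widehat\mu_{s+1}+s/n$. The estimator $\widehat g_\kappa$ applies Stage 2 to the features $\widehat Tv_j$, $j\le\widehat s$.

### 4.2 Generalization bounds and rates

- **(B1) Estimable kernel.** For each $\tau\in(0,1]$ there is $b(\tau)\ge1$ such that, with $j=\lfloor\tau m\rfloor$, every $v$ in the unit ball has a statistic $\psi_v$ on $\mathcal Z^j$ satisfying
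$$\mathbb E_P\psi_v^2\le b(\tau)^2,\qquad|\mathbb E_P\psi_v-v(P)|\le b(\tau)e^{-j}\qquad(P\in\mathcal P).$$
- **(B2) Regular channel.** For each $\alpha\ge2$ there is $b_\alpha\ge1$ such that $\int Q^\alpha P^{1-\alpha}\le1+b_\alpha\{1-\rho(P,Q)\}$ for all $P,Q\in\mathcal P$.

Assumption (B1) holds for linear and Gaussian kernels on bounded mean embeddings, and for the linear kernel under Gaussian noise. Assumption (B2) holds when density ratios in $\mathcal P$ are bounded, and for Gaussian noise with bounded means and large $m$. In these examples the constants do not depend on $m$ or on the dimension (Appendix A.1).

For regular channels, extrapolation over a short range is almost lossless.

**Proposition 4.1.** Assume (B2) and fix $\gamma\in(0,1/2)$. There are $\tau\in(0,1]$ and $c>0$, depending only on $\gamma$ and $(b_\alpha)$, such that the following holds for $m'=m+\lfloor\tau m\rfloor$. If $K_m(\pi),K_m(\pi')\le K$, then
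$$h^2(M_{m'},M'_{m'})\le16K^\gamma\big\{h(M_m,M_m')^{2-2\gamma}+e^{-cm}\big\}.$$

**Theorem 4.2.** Under (A1) and (B1),
$$\mathbb E\,\mathcal E(\widehat g_\kappa)\le4r_n(\mu)+CK\big(D/N+e^{-m}\big)^c. \tag{3}$$
If (B2) also holds, then for every $\gamma\in(0,1/2)$,
$$\mathbb E\,\mathcal E(\widehat g_\kappa)\le4r_n(\mu)+CK\big\{(D/N)^{1/2-\gamma}+e^{-cm}\big\}. \tag{4}$$
The constants depend only on $b(\cdot)$ and, in (4), on $\gamma$ and $(b_\alpha)$.

The next result treats the kernel used in the experiments of Kim and Kim (2026), under their eigenvalue and eigenfunction bounds.

**Corollary 4.3.** Assume (A1), and let the densities in $\mathcal P$ satisfy $L^{-1}\le P\le L$. Let $\kappa(P,Q)=L^{-1}\int PQ$. Suppose $\mu_j\lesssim j^{-q}$ with $q>1$, and that the eigenfunctions are uniformly bounded. Then
$$\mathbb E\,\mathcal E(\widehat g_\kappa)\lesssim n^{-q/(q+1)}+e^{Cm^{1/q}}(D/N)^{1/2-\gamma}+e^{-cm}.$$
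In particular, for a large constant $C'$, bag size $m=\lceil C'\log n\rceil$ and $N\ge Dn^2$ give the rate $n^{-q/(q+1)}$.

The model in Theorem 3.4(b) satisfies (B1) and (B2) with the rank-one kernel $x_0x_0'$, for which $r_n(\mu)\le1/n$. Hence the exponent of $D/N$ in (4) cannot exceed $1/2$. Our last result concerns the bag size in (3).

**Proposition 4.4.** For all $n$ and $m$ there is a family of models on $4n$ letters, with $K\le2n(m+2)$ and a rank-one kernel satisfying (B1), on which every estimator has worst-case expected excess risk at least $\frac18(2e)^{-2(m+1)}$. This holds for every $N$, even when $f$ is known.

On this family, a polynomial rate in $n$ requires $m\gtrsim\log n$. By (3), that order is sufficient.

## 5 Discussion

Unlabeled proxies can substitute for knowledge of the latent model even when they cannot identify it. They need to reveal only the joint law of two proxies, which Theorem 3.2 recovers from the law of one.

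The results have four limitations. The exponent $c$ that our proof gives in Theorem 3.1 is very small, and we obtain a nearly sharp exponent only in (4). Stage 1 is not computationally efficient. The measurements must be conditionally iid, which for a single Gaussian proxy means that the noise covariance is known. Finally, $K$ grows as proxies become more accurate, so perturbation bounds such as those of Kim and Kim remain preferable when the noise is very small.

## Appendix A: Proofs

### A.1 Cited results and examples

We use four published results.

**Selection (Birgé, 2006).** For a finite set $\mathcal M$ of densities, there is an $\mathcal M$-valued estimator based on $N$ iid draws from an arbitrary density $M$ such that
$$\mathbb E\,h^2(\widetilde M,M)\le C\Big\{\min_{M'\in\mathcal M}h^2(M',M)+\frac{1+\log|\mathcal M|}N\Big\}.$$

**Regression (Forster and Warmuth, 2002).** Given iid pairs $(x_i,Y_i)\in\mathbb R^s\times[-1,1]$, $i\le n$, let $\widehat\theta$ be the minimum-norm least squares solution. Put $H(x)=x^\top(xx^\top+\sum_ix_ix_i^\top)^+x$. The expected risk of $x\mapsto(1-H(x))^2\langle\widehat\theta,x\rangle$ exceeds that of the best linear predictor by at most $2s/n$.

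**Two constants (Ransford, 1995, Chapter 4).** Let $\Omega$ be a disc or an ellipse, $I\subset\overline\Omega$ a nondegenerate closed segment, and $z\in\Omega\setminus I$. If a polynomial satisfies $|F|\le A_1$ on $I$ and $|F|\le A_2$ on $\overline\Omega$, then $|F(z)|\le A_1^\omega A_2^{1-\omega}$. Here $\omega\in(0,1)$ is the harmonic measure of $I$ at $z$ in $\Omega\setminus I$. For the unit disc with $z=0$ and $I=[x,1]$, it equals $\frac2\pi\arcsin\frac{1-x}{1+x}$.

**Fano's inequality.** If $L$ laws each have Kullback–Leibler divergence at most $I$ from one fixed law, every test among them has average error at least $1-(I+\log2)/\log L$.

**Examples of (B1).** For linear kernels, use the sample mean of the $j$ measurements, or zero if $j=0$. For Gaussian noise the second moment is then at most $1+2\sigma^2/\tau$.

For the Gaussian kernel on an embedding $x=\mathbb E_P\phi(Z)$ with $\|\phi\|\le1$, unit-ball functions have the form $e^{-\|x\|^2/2}\sum_l\langle A_l,x^{\otimes l}\rangle/\sqrt{l!}$ with $\sum_l\|A_l\|^2\le1$. The degree-$r$ part is the $P^{\otimes r}$-mean of a function bounded by some $c_r$, where $\sum_rc_re^r\le e^{e^2}$. Keep the degrees $r\le j$.

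**Examples of (B2).** For bounded ratios, use $x^\alpha-1-\alpha(x-1)\le C(\sqrt x-1)^2$ on a bounded interval. For Gaussian measurements, let $y=\|x-x'\|^2/(m\sigma^2)$, which is at most one for large $m$. The integral in (B2) is $e^{\alpha(\alpha-1)y/2}$, and $\rho=e^{-y/8}$.

### A.2 Auxiliary lemmas

**Lemma A.1 (Bounding $K$).** Suppose $\pi$ is carried by $J$ disjoint sets, and $\int(P^{\otimes m})^2/Q^{\otimes m}\le R$ whenever $P,Q$ lie in the same set. Then $K\le JR$.

*Proof.* Let $\pi_i$ be $\pi$ conditioned on the $i$th set, and let $p_i$ be the mass of that set. Since $M\ge p_i\int Q^{\otimes m}\pi_i(dQ)$, convexity of $1/x$ gives
$$K\le\sum_i\iint\Big\{\int\frac{(P^{\otimes m})^2}{Q^{\otimes m}}\Big\}\pi_i(dP)\pi_i(dQ)\le JR.\qquad\square$$

**Lemma A.2 (Complex mixtures).** For $a\in\mathbb C$ and $r=|a|+|1-a|$,
$$\|aP+(1-a)Q\|_1\le\rho(P,Q)^{-(r^2-1)}.$$

*Proof.* Since $2\,\mathrm{Re}\{a\overline{(1-a)}\}=1-|a|^2-|1-a|^2$, we have pointwise
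$$|aP+(1-a)Q|^2+(r^2-1)PQ=(|a|P+|1-a|Q)^2.$$
So the length of the planar vector $\big(|aP+(1-a)Q|,\sqrt{(r^2-1)PQ}\big)$ integrates to $r$. The length of its integral is at most $r$, which gives
$$\|aP+(1-a)Q\|_1^2\le r^2-(r^2-1)\rho^2=1+(r^2-1)(1-\rho^2).$$
Now use $1+x\le e^x$ and $1-\rho^2\le-2\log\rho$. $\square$

The next lemma uses the square-root posterior of Walker and Hjort (2001).

**Lemma A.3 (A rough guess).** Let $\Gamma(dQ\mid v)\propto\sqrt{Q^{\otimes k}(v)}\,\bar\pi(dQ)$. Draw $P\sim\bar\pi$, then $V\sim P^{\otimes k}$, then $Q\sim\Gamma(\cdot\mid V)$. Then
$$\mathbb E\,\rho(P,Q)^{-k/2}\le\sqrt{K_k(\bar\pi)}.$$

*Proof.* Here $\ell_P=P^{\otimes k}/\bar M_k$. Put $S_\alpha=\int\ell_P^\alpha\,\bar\pi(dP)$, so that $S_1=1$, and put $R=\sqrt{\ell_P}/S_{1/2}$. The triple $(P,V,Q)$ has density $R\sqrt{\ell_P\ell_Q}$ with respect to $\bar\pi\otimes\bar M_k\otimes\bar\pi$. Because $\int\sqrt{\ell_P\ell_Q}\,d\bar M_k=\rho^k$, we have $\rho>0$ almost surely and $\mathbb E[\rho^{-k}/R]\le1$.

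Cauchy–Schwarz gives $1\le S_{1/2}S_{3/2}$ and $S_{3/2}^2\le S_2$. Hence
$$\mathbb ER=\int\frac{S_{3/2}}{S_{1/2}}\,d\bar M_k\le\int S_2\,d\bar M_k=K_k(\bar\pi).$$
Finally, $\mathbb E\rho^{-k/2}\le\{\mathbb E[\rho^{-k}/R]\,\mathbb ER\}^{1/2}$. $\square$

**Lemma A.4 (The fitted mixture).** There is a function $\xi\ge1$ of the unlabeled sample such that
$$\mathbb E\xi^2\le CK,\qquad\max\{K,K_m(\widehat\pi)\}\le\xi^2,\qquad h(\widehat M,M)\le2\varepsilon\xi.$$

*Proof.* We use Maurey's sampling argument. Let $J=\lceil\varepsilon^{-2}\rceil$ and draw $P_1,\dots,P_J$ independently from $\pi$. Since $h^2\le\chi^2$,
$$\mathbb E\,h^2\Big(\frac1J\sum_iP_i^{\otimes m},M\Big)\le K/J.$$
Moving each $P_i^{\otimes m}$ to the net moves the mixture by at most $\varepsilon$, by joint convexity of $h^2$. Thus $\mathcal M$ has a point within $2\sqrt K\varepsilon$ of $M$. Also $N^{-1}\log|\mathcal M|\le J\varepsilon^4\le2\varepsilon^2$. The selection bound gives $\mathbb Eh^2(\widetilde M,M)\le CK\varepsilon^2$.

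Set $\xi=h(\widetilde M,M)/\varepsilon+\sqrt K+1$. Comparison with $\pi$ shows that criterion (2) is at most $\varepsilon\xi$ at $\widehat\pi$. The three claims follow. Since $\widetilde M$ takes finitely many values, $\widehat\pi$ can be chosen measurably. $\square$

### A.3 Proof of Theorem 3.2 and Proposition 4.1

*Step 1: an interpolating polynomial.* Fix $\tau\in(0,1]$ and set
$$m'=m+\lfloor\tau m\rfloor,\qquad k=\lfloor m/2\rfloor,\qquad t=m-k,\qquad t'=m'-k .$$
Then $t\ge m/2$, $t'\le(1+2\tau)t$ and $t'\le5k$.

Let $\bar\pi=(\pi+\pi')/2$ and $\nu=(\pi-\pi')/2$, so that $|\nu|\le\bar\pi$. Data processing for $\chi^2$ and the bound $\bar M_m\ge\frac12\max(M_m,M_m')$ give
$$K_k(\bar\pi)\le K_m(\bar\pi)\le K_m(\pi)+K_m(\pi')\le2K.$$
Take $\Gamma$ from Lemma A.3. For $G:\mathcal Z^{m'}\to[-1,1]$, define
$$F(a)=\int\nu(dP)\int P^{\otimes k}(dv)\int\Gamma(dQ\mid v)\int G(v,z)\,\{aP+(1-a)Q\}^{\otimes t'}(dz).$$
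This is a polynomial in $a$, and $F(1)=\frac12\int G\,(M_{m'}-M'_{m'})$.

*Step 2: a bound for complex $a$.* Let $\Omega=\{a:(|a|+|1-a|)^2<1.1\}$, an ellipse containing $[0,1]$. On $\overline\Omega$, Lemmas A.2 and A.3 give
$$|F(a)|\le\mathbb E\rho^{-t'/10}\le\mathbb E\rho^{-k/2}\le\sqrt{2K}. \tag{5}$$

*Step 3: simulation for real $a$.* Let $0\le a\le a_\tau:=1/(1+3\tau)$. Given a bag $w=(v,z_1,\dots,z_t)$, draw $Q\sim\Gamma(\cdot\mid v)$ and toss $t'$ coins with success probability $a$. Let $S$ be the number of successes. If $S\le t$, fill the successful positions with $z_1,\dots,z_S$, fill the others with fresh draws from $Q$, and call the result $z'$. Put
$$G_a(w)=\mathbb E\big[G(v,z')1\{S\le t\}\mid w\big].$$
This function does not depend on $P$. When $w\sim P^{\otimes m}$, the construction reproduces exactly the terms of the product $\{aP+(1-a)Q\}^{\otimes t'}$ that have at most $t$ factors $P$.

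We have $\mathbb ES\le t-\tau t/4$ and $t'\le3t$. Hoeffding's inequality gives $\mathbb P(S>t)\le e^{-\tau^2t/24}\le e^{-\tau^2m/48}$. Therefore
$$|F(a)|\le\frac12\Big|\int G_a\,(M_m-M'_m)\Big|+e^{-\tau^2m/48}. \tag{6}$$

*Step 4: proof of Theorem 3.2.* Take $\tau=1$ and $G=\operatorname{sign}(M_{2m}-M_{2m}')$, so that $F(1)=\mathrm{TV}(M_{2m},M'_{2m})$. By (6), $|F|\le\mathrm{TV}(M_m,M_m')+e^{-m/48}$ on $[0,1/4]$. Combine this with (5) and the two constants theorem. The exponent $\omega$ is the harmonic measure of $[0,1/4]$ at $1$ in $\Omega\setminus[0,1/4]$, which is an absolute constant.

*Step 5: a sharper bound under (B2).* Define
$$\Delta_j=\frac12\int\frac{(M_j-M_j')^2}{M_j+M_j'},\qquad\text{so that}\qquad \tfrac12h^2(M_j,M_j')\le\Delta_j\le\min\{1,h^2(M_j,M_j')\}.$$
Take $G=(M_{m'}-M'_{m'})/(M_{m'}+M'_{m'})$, with $0/0=0$. Then $F(1)=\int G^2\bar M_{m'}=\Delta_{m'}$. Let $\theta=\gamma/3$, $\alpha=1/\theta$ and $r_0=\min\{1/50,1/(10b_\alpha)\}$.

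Draw $P\sim\bar\pi$, $(V,Z)\sim P^{\otimes m'}$ and $Q\sim\Gamma(\cdot\mid V)$. Set $L_a=\prod_{i\le t'}\{a+(1-a)Q(Z_i)/P(Z_i)\}$. For $a\in[1-r_0,1]$, convexity, (B2) and Lemma A.3 give
$$\mathbb EL_a^\alpha\le\mathbb E\{1+(1-a)b_\alpha(1-\rho)\}^{t'}\le\mathbb E\rho^{-t'/10}\le\sqrt{2K}.$$
Under (B2), members of $\mathcal P$ are mutually absolutely continuous. Jensen's inequality, Hölder's inequality and $|G|\le1$ therefore yield
$$\int G_a^2\,\bar M_m\le\mathbb E[G^2L_a]\le\Delta_{m'}^{1-\theta}(2K)^{\theta/2}.$$
Applying Cauchy–Schwarz in (6), we obtain on $I=[1-r_0,a_\tau]$
$$|F(a)|\le A_1:=\Delta_m^{1/2}\Delta_{m'}^{(1-\theta)/2}(2K)^{\theta/4}+e^{-\tau^2m/48}.$$

*Step 6: proof of Proposition 4.1.* The disc $|a-1|\le r_0$ lies in $\Omega$, and $I$ is a radial slit in it. The harmonic measure of $I$ at the center tends to one as $\tau\to0$. Fix $\tau$ so that it is at least $1-\theta$. The two constants theorem, with the bounds $\min(A_1,\sqrt{2K})$ and $\sqrt{2K}$, gives
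$$\Delta_{m'}\le(2K)^{\theta/2}A_1^{1-\theta}.$$

If the second term of $A_1$ is the larger, then $\Delta_{m'}\le2(2K)^\theta e^{-\tau^2m/96}$. Otherwise, since $(1-\theta)^2/2\ge1/2-\theta$,
$$\Delta_{m'}^{1/2+\theta}\le2(2K)^\theta\Delta_m^{(1-\theta)/2},\qquad\text{and so}\qquad\Delta_{m'}\le4(2K)^{2\theta}\Delta_m^{1-3\theta}.$$
Converting $\Delta_j$ to $h^2$ proves the proposition. $\square$

### A.4 Proof of Theorem 3.1

Condition on the unlabeled sample. Lemma A.4 and Theorem 3.2 give
$$\|M-\widehat M\|_1\le\zeta:=\|M_{2m}-\widehat M_{2m}\|_1\le4\xi u.$$
By (1), every bounded $g$ satisfies
$$\big|\|T^*g\|_\pi^2-\|\widehat T^*g\|_{\widehat\pi}^2\big|\le\zeta\|g\|_\infty^2,\qquad\big|\|g\|_M^2-\|g\|_{\widehat M}^2\big|\le\zeta\|g\|_\infty^2. \tag{7}$$
The definition of $\mathcal A$ gives $\widehat M(\mathcal A^c)\le\xi^2/B$, and $|1_{\mathcal A}\widehat Tv|\le\sqrt B\|v\|_{\widehat\pi}$ everywhere.

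*Step 1: transfer the task to the fitted model.* For $|g|\le1$,
$$\int g\eta\,\widehat M\le\int f\,T^*g\,d\pi+\zeta\le\|T^*g\|_\pi+\zeta\le\|\widehat T^*g\|_{\widehat\pi}+\sqrt\zeta+\zeta.$$
The set $\{\widehat Tv:\|v\|_{\widehat\pi}\le1\}$ is convex and compact in $L_1(\widehat M)$, because $\widehat T$ is Hilbert–Schmidt. Its support function is $g\mapsto\|\widehat T^*g\|_{\widehat\pi}$. By the Hahn–Banach theorem, some $v$ with $\|v\|_{\widehat\pi}\le1$ satisfies
$$\|\eta-\widehat Tv\|_{L_1(\widehat M)}\le\sqrt\zeta+\zeta.$$
Consequently,
$$\|\eta-1_{\mathcal A}\widehat Tv\|_{\widehat M}^2\le\xi^2/B+(1+\sqrt B)(\sqrt\zeta+\zeta)\le C\xi^2u^{1/3}.$$

*Step 2: truncate the spectrum.* Let $v^{(s)}$ be the projection of $v$ on $v_1,\dots,v_s$, and let $g_s=1_{\mathcal A}\widehat Tv^{(s)}$. Then $g_s$ lies in the span of the first $s$ features. Moreover $|g_s|\le\sqrt B$ and $\|1_{\mathcal A}\widehat Tv-g_s\|^2_{\widehat M}\le\widehat\lambda_{s+1}$. By (7),
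$$\|\eta-g_s\|_M^2\le\|\eta-g_s\|^2_{\widehat M}+4B\zeta\le2\widehat\lambda_{s+1}+C\xi^2u^{1/3}.$$

*Step 3: compare eigenvalues.* Suppose $x=\widehat\lambda_{s+1}>0$. The span of the first $s+1$ features contains a function $g$ with $\|g\|_{\widehat M}=1$ that is $L_2(M)$-orthogonal to the leading $s$ left singular functions of $T$. This function vanishes outside $\mathcal A$, and it satisfies $\|g\|_\infty^2\le B/x$ and $\|\widehat T^*g\|_{\widehat\pi}^2\ge x$. By (7),
$$x-\zeta B/x\le\|T^*g\|_\pi^2\le\lambda_{s+1}\|g\|_M^2\le\lambda_{s+1}+\zeta B/x.$$
Hence, for every $s$,
$$\widehat\lambda_{s+1}\le\lambda_{s+1}+\sqrt{2\zeta B}\le\lambda_{s+1}+C\xi u^{1/3}.$$

*Step 4: fit and average.* The regression bound and Steps 2 and 3 show that the conditional expected excess risk is at most
$$2\big(\widehat\lambda_{\widehat s+1}+\widehat s/n\big)+C\xi^2u^{1/3}\le2r_n(\lambda)+C'\xi^2u^{1/3}.$$
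To finish, use $\mathbb E\xi^2\le CK$ and $u\le2(D/N+e^{-m})^{\omega/48}$. $\square$

### A.5 Proof of Theorem 3.4

**Part (a).** Fix $s\ge1$ with $\lambda_s>0$, and write $\varphi=(\varphi_1,\dots,\varphi_s)$.

*Step 1: bounded functions fill a large volume.* Let $\mathcal C=\{\int f\varphi\,d\pi:|f|\le1\}$. By Bessel's inequality, $\mathcal C$ lies in the unit ball $\mathbb B$ of $\mathbb R^s$. Let $\Xi$ be the determinant with columns $\varphi(P_1),\dots,\varphi(P_s)$, where the $P_i$ are iid from $\pi$. The zonoid formula (Vitale, 1991) states that $\operatorname{vol}\mathcal C=2^s\,\mathbb E|\Xi|/s!$.

Orthonormality gives $\mathbb E\,\Xi^2=s!$, and Hadamard's inequality gives $|\Xi|\le(A\sqrt s)^s$. Since $\operatorname{vol}\mathbb B\le(2\pi e/s)^{s/2}$,
$$\operatorname{vol}\mathcal C\ge\{2/(A\sqrt s)\}^s\ge(3A)^{-s}\operatorname{vol}\mathbb B.$$

*Step 2: a local packing.* Let $E=\{x:\sum_{j\le s}\lambda_jx_j^2\le\lambda_s\}\subset\mathbb B$. Averaging over centers in $2\mathbb B$ shows that some translate of $E$ meets $\mathcal C$ in volume at least $(6A)^{-s}\operatorname{vol}E$. This intersection contains $4^s$ points that are $1/(24A)$-separated in the norm of $E$.

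Let $f_i$ be functions representing these points. Set $g_i=t(f_i-f_1)/2$, where $t^2=\min\{1,s/(4n\lambda_s)\}$. Then $|g_i|\le1$ and, for $i\ne i'$,
$$\|Tg_i\|_M^2\le t^2(\lambda_s+\lambda_{s+1})\le\frac s{2n},\qquad\|Tg_i-Tg_{i'}\|_M^2\ge\frac{t^2\lambda_s}{(48A)^2}.$$

*Step 3: testing.* Let $Y\in\{\pm1\}$ have conditional mean $g_i(P)$. The divergence of the data from the model $f=0$ is at most $n\|Tg_i\|_M^2\le s/2$. Fano's inequality gives testing error at least $1/8$. The risk is therefore at least $cA^{-2}\min(\lambda_s,s/n)$, a bound that is trivial when $\lambda_s=0$.

Let $s_*$ be the largest $s$ with $\lambda_s\ge s/n$. At $s_*$ and $s_*+1$, the minimum equals $s_*/n$ and $\lambda_{s_*+1}$ respectively. These two numbers sum to at least $r_n(\lambda)$.

**Part (b).** We may reveal all $n+N$ labels.

*Step 1: the models.* For a large constant $C_0$, let $J=\lceil C_0\max\{1,\sqrt{(n+N)/d}\}\rceil$. Then $J\le d$ for large $d$. Consider $v=(v_1,\dots,v_J)$ with $v_j\in\{\pm d^{-1/2}\}^d$.

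By Markov's inequality, at least half of these satisfy $\sum_{j\ne l}\langle v_j,v_l\rangle^2\le2J$. A Hamming ball of radius $Jd/4$ has uniform measure at most $e^{-Jd/8}$. Greedy selection thus gives at least $e^{Jd/8}/2$ such $v$, with $\sum_j\|v_j-v_j'\|^2\ge J$ for distinct members.

Under $\pi_v$, let $X=(y,\,y'e_j,\,yy'v_j)$. Here $y,y'$ are uniform signs, $j$ is uniform on $\{1,\dots,J\}$, and all three are independent.

*Step 2: information.* Write the proxy as $(w_0,w_1,w_2)$. Norms below refer to the standard Gaussian measure. Given $y$, the density of $(w_1,w_2)$ relative to that measure is $a_v+yb_v$, where
$$a_v=\frac1{eJ}\sum_j\cosh w_{1j}\cosh\langle v_j,w_2\rangle\ge\frac1e,\qquad b_v=\frac1{eJ}\sum_j\sinh w_{1j}\sinh\langle v_j,w_2\rangle.$$
Its $\chi^2$-divergence from that measure is
$$\|a_v-1\|_2^2+\|b_v\|_2^2=\frac1{J^2}\sum_{j,l}\{\cosh(\delta_{jl}+\langle v_j,v_l\rangle)-1\}\le\frac5J.$$
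The whole sample therefore has divergence at most $5(n+N)/J\le5Jd/C_0^2$ from a fixed law.

*Step 3: separation.* The Bayes predictor is
$$\eta_v=\frac{\tanh w_0+b_v/a_v}{1+(b_v/a_v)\tanh w_0}.$$
For $|w_0|\le1$, its derivative in $b_v/a_v\in[-1,1]$ is at least $e^{-2}$. Hence $\|\eta_v-\eta_{v'}\|_2\ge c\|b_v/a_v-b_{v'}/a_{v'}\|_1$. Also,
$$\|b_v/a_v-b_v\|_1\le e\|b_v\|_2\|a_v-1\|_2\le7/J.$$
Apply Khintchine's inequality to the signs of the $w_{1j}$, then Jensen's inequality and $|\sinh x-\sinh x'|\ge|x-x'|$. This gives
$$\|b_v-b_{v'}\|_1\ge\frac cJ\Big(\sum_j\|v_j-v_j'\|^2\Big)^{1/2}\ge\frac c{\sqrt J}.$$
For large $C_0$, it follows that $\|\eta_v-\eta_{v'}\|_2^2\ge c/J$.

Since $\mathbb EX=0$ and $\|X\|^2=3$, Jensen's inequality shows that the proxy density is at least $e^{-3/2}$ times the standard Gaussian density. Fano's inequality now gives excess risk at least $c/J$. $\square$

### A.6 Proof of Theorem 4.2

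For (3), take $\tau=1$. For (4), take $\tau$ from Proposition 4.1. Write $j=\lfloor\tau m\rfloor$, $b=b(\tau)$ and $H=h(M_{m+j},\widehat M_{m+j})$. Condition on the unlabeled sample.

*Step 1: compare posterior means.* Let $p_w$ and $\widehat p_w$ be the predictive densities of $j$ further measurements given $W=w$, under $\pi$ and $\widehat\pi$. The triangle inequality and data processing give
$$\Big\{\int h^2(p_w,\widehat p_w)\,M(dw)\Big\}^{1/2}\le H+h(M,\widehat M)\le2H.$$
For $\|v\|_{\mathcal H_\kappa}\le1$, (B1) and Cauchy–Schwarz give
$$|Tv(w)-\widehat Tv(w)|\le2be^{-j}+\Big|\int\psi_v\,(p_w-\widehat p_w)\Big|\le2be^{-j}+2b\,h(p_w,\widehat p_w).$$
Thus $\|Tv-\widehat Tv\|_M\le2be^{-j}+4bH$. Since $|\widehat Tv|\le1$, we also have $\big|\|\widehat Tv\|_M-\|\widehat Tv\|_{\widehat M}\big|\le H$.

*Step 2: compare spectra and fit.* Put $\beta=2be^{-j}+(4b+1)H$. On the unit ball, $\|\widehat Tv\|_{\widehat M}\le\|v\|_\pi+\beta$. The min–max principle gives $\sqrt{\widehat\mu_{s+1}}\le\sqrt{\mu_{s+1}}+\beta$. If $f_s$ is the projection of $f$ on $v_1,\dots,v_s$, then
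$$\|\eta-\widehat Tf_s\|_M\le\|Tf-\widehat Tf\|_M+\|\widehat T(f-f_s)\|_M\le\beta+\sqrt{\widehat\mu_{s+1}}.$$
By the regression bound, the conditional expected excess risk is at most
$$2\big(\widehat\mu_{\widehat s+1}+\widehat s/n\big)+2\beta^2\le4r_n(\mu)+6\beta^2.$$

*Step 3: extrapolate.* For $\tau=1$, we have $H^2\le\zeta\le4\xi u$, as in Section A.4. Under (B2), Proposition 4.1 and Lemma A.4 give $H^2\le64\xi^2(\varepsilon^{2-2\gamma}+e^{-cm})$. Taking expectations proves (3) and (4). $\square$

### A.7 Proof of Corollary 4.3

Every unit-ball function has the form $L^{-1/2}\int\psi P$ with $\|\psi\|_2\le1$. The statistic $L^{-1/2}\psi(Z_1)$ verifies (B1). Bounded density ratios give (B2).

Let $\phi_j$ be the eigenfunctions of $\kappa$. For $P,Q$ in a set of full $\pi$-measure,
$$\chi^2(P\|Q)\le L\|P-Q\|_2^2=L^2\sum_j\mu_j\{\phi_j(P)-\phi_j(Q)\}^2.$$
The coordinates $\sqrt{\mu_j}\phi_j$ are bounded by $Cj^{-q/2}$. Divide each of the first $s$ coordinates into intervals of length $s^{-q/2}$. This produces at most $\prod_{j\le s}C(s/j)^{q/2}\le e^{C's}$ cells, and $\chi^2\le Cs^{1-q}$ within each cell.

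Lemma A.1 gives $\log K\le C(s+ms^{1-q})$. Choosing $s=\lceil m^{1/q}\rceil$ yields $\log K\le Cm^{1/q}$. Substitute this in (4), and absorb $e^{Cm^{1/q}}$ into $e^{-cm}$ by reducing $c$. For the last claim, note that $K=n^{o(1)}$ when $m\asymp\log n$, and take $\gamma<1/(2q+2)$. $\square$

### A.8 Proof of Proposition 4.4

Let $\nu_+$ and $\nu_-$ put mass $2^{-m}\binom{m+1}l$ at $l/(m+1)$, for even and odd $l\in\{0,\dots,m+1\}$ respectively. By the finite difference identity, their moments agree up to order $m$. Their moments of order $m+1$ differ by
$$\delta=2^{-m}\frac{(m+1)!}{(m+1)^{m+1}}\ge(2e)^{-(m+1)}.$$

For $\theta\in\{+,-\}^{2n}$, draw $i$ uniformly from $\{1,\dots,2n\}$ and then $p\sim\nu_{\theta_i}$. Each measurement consists of $i$ and an independent Bernoulli$(p)$ bit. Let $Y=f(P)=p$ and $\kappa(P,P')=pp'$. There are at most $2n(m+2)$ latent states, and one bit estimates $p$ without bias.

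The law of a bag does not depend on $\theta$. Let $e_m\in(0,1]$ be the common $m$th moment. The bag with index $i$ and all bits equal to one has probability $e_m/(2n)$. On that bag, the two possible values of $\eta$ differ by $\delta/e_m$.

Give $\theta$ the uniform prior. At least $n$ indices occur in no labeled bag, and for each of them $\theta_i$ remains uniform given all the data. The average excess risk is therefore at least
$$n\cdot\frac{e_m}{2n}\cdot\frac{\delta^2}{4e_m^2}\ge\frac{\delta^2}8.\qquad\square$$
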